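# Short Proofs of Identifiability and Stationarity in Direct Data-Driven Inverse Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the identifiability theorem of Qu, He and Duan for direct data-driven inverse linear quadratic control. The theorem says that their model-free optimality condition determines the positive definite cost weights up to a positive factor whenever an explicit data matrix has a one-dimensional null space. We prove it in full from a single identity, without the enlarged Kronecker system and column elimination of the original proof. The same identity gives a short analysis of their bi-level algorithm: for small enough step sizes and square-summable tolerances, every accumulation point is stationary for the constrained problem. Their stronger assertion, that the gradient always tends to zero, fails in an exact noise-free example. We recover it, under the same conditions on steps and tolerances, when the condition number of the iterates stays away from its largest admissible value.

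## 1 Introduction

Inverse optimal control (IOC) asks which cost makes an observed behavior optimal. For linear quadratic (LQ) control the question goes back to Kalman [1]. Multiplying a cost by a positive constant leaves its minimizers unchanged, so the weights can be recovered at best up to scale.

When the dynamics are known, uniqueness is usually decided by a rank test. Zhang, Umenberger and Hu [2] give one for the finite-horizon regulator with the input weight fixed to the identity. Tests for weighted sums of features appear in [3,4], and [5] treats receding-horizon observations.

For unknown dynamics, [6] studies joint identification of the model and the cost in continuous time. Qu, He and Duan [7] avoid the model by using the behavioral description of linear systems [8–10]. Their main result, Theorem 1 of [7], is a rank test built from two input-output trajectories. Its proof vectorizes the weight matrix of the whole horizon, and then removes the redundant columns by appeal to the proof of a second test involving Lagrange multipliers. Their Theorem 2 concerns a bi-level algorithm, and its proof rests on a smoothness lemma from [11] and a convergence theorem from [12].

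We give self-contained arguments for both parts. The contributions are the following.

- We prove the identifiability theorem of [7] at full strength in a few lines, using no result of [7].
- We prove that the accumulation points of the bi-level algorithm are constrained stationary points, for small enough steps and square-summable tolerances. Neither [11] nor [12] is needed.
- We show that Theorem 2 of [7] is false as printed, and give additional conditions under which its gradient limit holds.

The proof in [7] is the only earlier proof of the identifiability theorem that we know. It is already elementary, so the saving is modest. Our device, vectorizing one time step at a time, is used for known dynamics in [2, Proposition 3.1], and we claim no new mechanism beyond it.

Section 2 fixes the setting. Sections 3 and 4 treat identifiability and the bi-level algorithm. Section 5 gives the counterexample, and Section 6 concludes. The main proofs are in the appendices.

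**Notations.** We write $\mathbb N(M)$ and $M^\dagger$ for the null space and pseudoinverse of $M$, $\otimes$ for the Kronecker product, and $\operatorname{col}$ for vertical stacking. The duplication matrix $D_r$ satisfies $D_r\operatorname{vech}X=\operatorname{vec}X$ for symmetric $X\in\mathbb R^{r\times r}$. Vector norms are Euclidean and matrix norms are spectral.

## 2 Preliminaries and Problem Formulation

### 2.1 Problem Description

Let

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k \tag{1}$$

be an unknown minimal system with $n$ states, $m$ inputs and $p$ outputs. Its lag $l$ is the least integer for which $\operatorname{col}(C,CA,\dots,CA^{l-1})$ has rank $n$. From a fixed initial state, an expert minimizes

$$\sum_{k=0}^{N'-1}\big(y_k^TQy_k+u_k^TRu_k\big). \tag{2}$$

As in [7], weighting matrices $Q,R$ are symmetric positive definite. We identify a symmetric pair with the vector $\theta=\operatorname{col}(\operatorname{vech}Q,\operatorname{vech}R)$, and denote the expert's weights by $\theta^\star$.

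**Problem 1.** Recover $\theta^\star$ up to a positive factor from the expert's trajectory $w^o$ and one further trajectory $w^d$ of (1).

### 2.2 Preliminary: The Data-Based Predictor

Write $N'=T_{\rm ini}+N$. Let $z_{\rm ini}$ stack the first $T_{\rm ini}$ inputs and then the first $T_{\rm ini}$ outputs of $w^o$. Let $\tilde u$ stack its last $N$ inputs.

Split the depth-$N'$ input and output Hankel matrices of $w^d$ into their first $T_{\rm ini}$ block rows $U_p,Y_p$ and their last $N$ block rows $U_f,Y_f$. The excitation condition of [7] is

$$\operatorname{rank}\operatorname{col}(U_p,Y_p,U_f,Y_f)=mN'+n. \tag{3}$$

For $u\in\mathbb R^{mN}$, define the predicted output by

$$y(u)=K_pz_{\rm ini}+K_fu,\qquad (K_p\;\;K_f)=Y_f\operatorname{col}(U_p,Y_p,U_f)^\dagger .$$

**Lemma 1 (Exact Prediction).** If (3) holds and $T_{\rm ini}\ge l$, then $y(u)$ is the output of (1) when $u$ is applied after $z_{\rm ini}$.

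This fact is standard [9,10], and Appendix C proves it for completeness. It is used only in Corollary 1 and Section 5.

## 3 Identifiability in Direct Data-Driven IOC

### 3.1 Model-free KKT Condition

Put $\mathcal Q=I_N\otimes Q$ and $\mathcal R=I_N\otimes R$. The predicted cost of the last $N$ steps is

$$J(u;\theta)=y(u)^T\mathcal Q\,y(u)+u^T\mathcal Ru .$$

It is strictly convex in $u$. Hence $\tilde u$ is its minimizer exactly when the Karush–Kuhn–Tucker (KKT) condition

$$(K_f^T\mathcal QK_f+\mathcal R)\tilde u+K_f^T\mathcal QK_pz_{\rm ini}=0 \tag{4}$$

holds.

For $0\le i<N$, let $F_i\in\mathbb R^{p\times mN}$ and $E_i\in\mathbb R^{m\times mN}$ be the block rows of $K_f$ and $I_{mN}$. Let $y_i(u)$ and $u_i$ be the blocks of $y(u)$ and $u$. Define

$$\Phi(u)=\Big(\ \sum_i\big(y_i(u)^T\otimes F_i^T\big)D_p\quad\ \sum_i\big(u_i^T\otimes E_i^T\big)D_m\ \Big). \tag{5}$$

Then $\tilde\Phi=\Phi(\tilde u)$ is the matrix of [7, Theorem 1]. In the formula printed there, block rows must be extracted first and then transposed for the dimensions to agree.

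### 3.2 The Identifiability Theorem

**Theorem 1 (Identifiability, [7]).** Let two pairs of weighting matrices $(Q,R)$ and $(Q',R')$ satisfy (4). If $\dim\mathbb N(\tilde\Phi)=1$, then $Q=\alpha Q'$ and $R=\alpha R'$ for some $\alpha>0$.

*Proof.* Appendix A gives the argument. ∎

The statement in [7] also assumes (3), which is not needed. The proof rests on the identity

$$\Phi(u)\theta=K_f^T\mathcal Q\,y(u)+\mathcal Ru, \tag{6}$$

which Appendix A establishes for every $u$ and every symmetric pair.

**Remark 1 (What Is Removed).** The proof in [7] factors (4) through $\operatorname{diag}(\mathcal Q,\mathcal R)$ and vectorizes, obtaining a matrix with $(m+p)^2N^2$ columns. It then discards the columns that multiply structural zeros and merges those that multiply repeated entries. For this step it refers to the proof of [7, Proposition 3], where the reduction is made by inspection. Evaluating $\Phi(u)\theta$ directly creates no redundant columns. The factorization, the enlarged matrix and the reduction all disappear.

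For exact data, the test is also necessary. The perturbation argument below is that of [2, Remark 1].

**Corollary 1 (Exact Criterion).** Assume (3) and $T_{\rm ini}\ge l$. The positive definite solutions of (4) are exactly the positive multiples of $\theta^\star$ if and only if $\dim\mathbb N(\tilde\Phi)=1$.

*Proof.* The last $N$ inputs do not affect the first $T_{\rm ini}$ terms of (2). By Lemma 1, $\tilde u$ therefore minimizes $J(\cdot\,;\theta^\star)$. So $\theta^\star$ and its multiples satisfy (4), and $\theta^\star\in\mathbb N(\tilde\Phi)$ by (6).

If the null space is a line, Theorem 1 applies. Otherwise it contains a vector $v$ independent of $\theta^\star$. For small $t\neq0$, the pair $\theta^\star+tv$ is positive definite, satisfies (4), and is not a multiple of $\theta^\star$. ∎

## 4 Stationarity in the Bi-level Formulation

### 4.1 Bi-level Algorithm

In this section $K_p,K_f,z_{\rm ini},\tilde u$ are arbitrary, so noisy data are covered. Let $u_\theta$ minimize $J(\cdot\,;\theta)$, and fix $0<\mu<\nu<\infty$.

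**Problem 2 (Bi-level IOC, [7]).** Minimize $\mathcal S(\theta)=\|\tilde u-u_\theta\|^2$ over the compact convex set

$$\mathcal D=\{\theta:\ \mu I\preceq Q\preceq\nu I,\ \ \mu I\preceq R\preceq\nu I\}.$$

Put $H_\theta=K_f^T\mathcal QK_f+\mathcal R$. By (6),

$$\tfrac12\nabla_uJ(u;\theta)=\Phi(u)\theta=H_\theta(u-u_\theta). \tag{7}$$

Thus $\nabla_{uu}J=2H_\theta$ and $\nabla_{u\theta}J=2\Phi(u)$. The search direction of [7, Algorithm 2] is therefore

$$g(u,\theta)=\Phi(u)^TH_\theta^{-1}(\tilde u-u).$$

The algorithm starts from $\theta_0\in\mathcal D$ and an initial input. With step sizes $\beta,\eta>0$ and tolerances $\epsilon_k>0$, iteration $k$ has two steps.

1. From the current input, repeat $u\leftarrow u-\beta\nabla_uJ(u;\theta_k)$ while $\|\nabla_uJ(u;\theta_k)\|\ge\epsilon_k$. Call the result $\bar u_k$.
2. Set $\theta_{k+1}=\mathcal P_{\mathcal D}\big(\theta_k-\eta\,g(\bar u_k,\theta_k)\big)$, where $\mathcal P_{\mathcal D}$ is the Euclidean projection.

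By Cramer's rule, $u_\theta$, $\mathcal S$ and $g$ are rational functions whose denominators are powers of $\det H_\theta$. They are consequently smooth wherever $Q,R\succ0$, and

$$L=\max_{\theta\in\mathcal D}\|\nabla^2\mathcal S(\theta)\|<\infty .$$

Let $\kappa(\theta)$ be the condition number of $\operatorname{diag}(Q,R)$. On $\mathcal D$ it is at most $\nu/\mu$.

**Theorem 2 (Stationarity).** Suppose that $\beta\nu(1+\|K_f\|^2)<1$, $\eta L<4$ and $\sum_k\epsilon_k^2<\infty$. Then every inner loop terminates, and the following hold.

(a) The steps $\theta_{k+1}-\theta_k$ tend to zero, and every accumulation point $\bar\theta$ satisfies

$$\nabla\mathcal S(\bar\theta)^T(\theta-\bar\theta)\ge0\qquad\text{for all }\theta\in\mathcal D. \tag{8}$$

(b) If the projection is inactive for all large $k$, or if $\limsup_k\kappa(\theta_k)<\nu/\mu$, then $\nabla\mathcal S(\theta_k)\to0$.

*Proof.* Appendix B gives the argument. ∎

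### 4.2 Discussion

Theorem 2 of [7] assumes only summable tolerances. It asserts that $\nabla\mathcal S(\theta_k)\to0$ and that the algorithm converges to a stationary point. Our statement allows more tolerance sequences, but it restricts the step sizes and concludes less in two respects.

First, the gradient limit needs an extra hypothesis. Section 5 shows that small steps alone do not suffice.

Second, we prove stationarity of accumulation points, and do not prove that the whole sequence converges. The result on which [7] relies does not give this either. The November 2022 revision of [12] withdraws its claim that the iterates converge, and states the gradient limit only under an extra condition.

The descent estimate in Appendix B is the standard one for inexact projected gradients; compare [12] and [13, Section 6.1]. The simplification is that rationality and compactness replace the bi-level Lipschitz estimates of [11,12]. The condition-number criterion uses Euler's identity, a familiar tool for scale-invariant losses (see, e.g., [14]).

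## 5 A Counterexample

**Proposition 1 (Nonvanishing Gradient).** There is a noise-free instance satisfying (3) and $T_{\rm ini}\ge l$, with $\theta^\star$ in the interior of $\mathcal D$, that has the following property. For a suitable initialization, $\nabla\mathcal S(\theta_k)$ is a nonzero constant, whatever the positive step sizes and tolerances.

*Proof.* Take $T_{\rm ini}=1$, $N=2$, $\mu=2$, $\nu=10$ and

$$A=C=\begin{pmatrix}0&-1\\6&23\end{pmatrix},\quad B=D=\begin{pmatrix}1\\0\end{pmatrix},\quad Q^\star=3\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad R^\star=3 .$$

The system is minimal with lag $1$, and $y_k=x_{k+1}$. The weights have eigenvalues $3,9,3$, so $\theta^\star$ is interior. By the fundamental lemma [8], controllability ensures (3) for any $w^d$ whose input Hankel matrix of depth $N'+n=5$ has full row rank.

From $x_0=(12006,-3138)^T$, the inputs $-2610,-114,-6$ produce the outputs

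$$(528,-138)^T,\qquad(24,-6)^T,\qquad(0,6)^T .$$

Since $AB=(0,6)^T$ and $A^2B=(-6,138)^T$, the derivatives of (2) with respect to the three inputs, divided by $6$, are

$$-2610+918+72+1620,\qquad -114+42+72,\qquad -6+6 .$$

All three vanish. This trajectory is therefore optimal, and $\tilde u=(-114,-6)^T$. Lemma 1 gives

$$y_0(u)=(138+u_0,\,-6)^T,\qquad y_1(u)=(6+u_1,\,690+6u_0)^T .$$

Let $\theta_0$ be the pair $Q=10I$, $R=2$. Then $H_{\theta_0}=\operatorname{diag}(372,12)$ and $u_{\theta_0}=(-115,-5)^T$, with outputs $(23,-6)^T$ and $(1,0)^T$. By (6),

$$\Phi(u_{\theta_0})\theta=(Q_{11}-5R)\,(23,1)^T\qquad\text{for every }\theta .$$

As $\tilde u-u_{\theta_0}=(1,-1)^T$, we obtain

$$g_0:=g(u_{\theta_0},\theta_0)=\Big(\frac{23}{372}-\frac1{12}\Big)(1,0,0,-5)^T=\frac2{93}(-1,0,0,5)^T .$$

Every $\theta\in\mathcal D$ satisfies

$$g_0^T(\theta-\theta_0)=\tfrac2{93}\big[(10-Q_{11})+5(R-2)\big]\ge0 .$$

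Hence $\mathcal P_{\mathcal D}(\theta_0-\eta g_0)=\theta_0$ for all $\eta>0$. If the algorithm starts from $\theta_0$ and $u_{\theta_0}$, neither loop ever moves. By (B.1) below, $\nabla\mathcal S(\theta_k)=2g_0\ne0$ for all $k$. ∎

This instance does not satisfy the rank test of Theorem 1, but that test is not a hypothesis of [7, Theorem 2].

## 6 Conclusion

Evaluating the data matrix on the weight vector proves the identifiability theorem of [7] directly. The same identity, combined with compactness, shows that the accumulation points of the bi-level algorithm are constrained stationary points for small steps and square-summable tolerances. The gradient itself can remain nonzero when the upper and lower eigenvalue bounds are both active. Convergence of the whole sequence is not settled here.

## Appendix A. Proof of Theorem 1

Let $X$ have columns $X_j$. For any vector $a$ and matrix $M$ of compatible sizes, $(a^T\otimes M)\operatorname{vec}X=\sum_ja_jMX_j=MXa$. Applying this to each term of (5) gives

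$$\Phi(u)\theta=\sum_i\big(F_i^TQ\,y_i(u)+E_i^TRu_i\big)=K_f^T\mathcal Q\,y(u)+\mathcal Ru,$$

which is (6). At $u=\tilde u$ this is the left side of (4). So $\theta$ and $\theta'$ are nonzero vectors on the line $\mathbb N(\tilde\Phi)$. Hence $\theta=\alpha\theta'$, and $\alpha=\operatorname{tr}R/\operatorname{tr}R'>0$. ∎

## Appendix B. Proof of Theorem 2

*Inner loop.* On $\mathcal D$ we have $\mu I\preceq H_\theta\preceq\nu(1+\|K_f\|^2)I$. By (7), each inner step multiplies $u-u_{\theta_k}$ by $I-2\beta H_{\theta_k}$, whose norm is less than one. The loop therefore stops, and (7) gives $\|\bar u_k-u_{\theta_k}\|\le\epsilon_k/(2\mu)$.

*Gradient error.* Differentiating $\Phi(u_\theta)\theta=0$ gives $H_\theta\,\partial_\theta u_\theta+\Phi(u_\theta)=0$. Consequently

$$\nabla\mathcal S(\theta)=2(\partial_\theta u_\theta)^T(u_\theta-\tilde u)=2g(u_\theta,\theta). \tag{B.1}$$

All $u_{\theta_k}$ and $\bar u_k$ lie in one closed ball. The smooth map $g$ is Lipschitz on the product of this ball with $\mathcal D$. So the error

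$$e_k=\nabla\mathcal S(\theta_k)-2g(\bar u_k,\theta_k)$$

is $O(\epsilon_k)$, and $\sum_k\|e_k\|^2<\infty$.

*Part (a).* Put $s_k=\theta_{k+1}-\theta_k$. The optimality condition of the projection reads

$$\big(\nabla\mathcal S(\theta_k)-e_k+\tfrac2\eta s_k\big)^T(\theta-\theta_{k+1})\ge0\qquad\text{for all }\theta\in\mathcal D. \tag{B.2}$$

Let $c=2/\eta-L/2>0$. Taylor's theorem, (B.2) with $\theta=\theta_k$, and Young's inequality give, in turn,

$$\begin{aligned}\mathcal S(\theta_{k+1})-\mathcal S(\theta_k)&\le\nabla\mathcal S(\theta_k)^Ts_k+\tfrac L2\|s_k\|^2\\&\le e_k^Ts_k-c\|s_k\|^2\\&\le\tfrac1{2c}\|e_k\|^2-\tfrac c2\|s_k\|^2 .\end{aligned}$$

Summing and using $\mathcal S\ge0$ yields $\sum_k\|s_k\|^2<\infty$. Thus $s_k\to0$ and $e_k\to0$. Passing to the limit in (B.2) along a subsequence converging to $\bar\theta$ proves (8).

*Part (b).* If the projection is eventually inactive, then for large $k$ we have $\nabla\mathcal S(\theta_k)=e_k-\frac2\eta s_k$, which tends to zero.

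In the other case, every accumulation point has $\kappa(\bar\theta)<\nu/\mu$. Some positive multiple $t\bar\theta$ then has all its eigenvalues in $(\mu,\nu)$, so it lies in the interior of $\mathcal D$. Since $\mathcal S$ is invariant under positive scaling, $\nabla\mathcal S(\bar\theta)^T\bar\theta=0$.

By (8), the linear function $\theta\mapsto\nabla\mathcal S(\bar\theta)^T\theta$ is therefore nonnegative on $\mathcal D$. It vanishes at the interior point $t\bar\theta$, so it is identically zero. Thus $\nabla\mathcal S$ vanishes at every accumulation point, and compactness of $\mathcal D$ gives $\nabla\mathcal S(\theta_k)\to0$. ∎

## Appendix C. Proof of Lemma 1

A trajectory of length $N'$ depends linearly on its initial state and inputs. Such trajectories thus form a space of dimension at most $mN'+n$. The columns of the matrix in (3) lie in this space, so by (3) they span it.

Let $y$ be the true response to $u$ after $z_{\rm ini}$, and put $M=\operatorname{col}(U_p,Y_p,U_f)$. The vector $v=\operatorname{col}(z_{\rm ini},u)$ lies in the range of $M$. Hence

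$$\operatorname{col}(M,Y_f)M^\dagger v=\operatorname{col}(z_{\rm ini},u,y(u))$$

is also a trajectory. Its difference from $\operatorname{col}(z_{\rm ini},u,y)$ has zero input and at least $l$ initial zero outputs. By the definition of $l$, this difference has zero initial state. Therefore $y(u)=y$. ∎

## References

[1] R. E. Kalman. When is a linear control system optimal? *Journal of Basic Engineering*, 86(1):51–60, 1964.

[2] H. Zhang, J. Umenberger, and X. Hu. Inverse optimal control for discrete-time finite-horizon linear quadratic regulators. *Automatica*, 110:108593, 2019. Statement numbers refer to the preprint arXiv:1810.12590.

[3] W. Jin, D. Kulić, S. Mou, and S. Hirche. Inverse optimal control from incomplete trajectory observations. arXiv:1803.07696.

[4] T. L. Molloy, J. J. Ford, and T. Perez. Online inverse optimal control for control-constrained discrete-time systems on finite and infinite horizons. arXiv:2005.06153.

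[5] Z. Jin, J. Li, and D. Fridovich-Keil. Characterizing identifiability and generalization for inverse receding-horizon linear-quadratic regulator problems. arXiv:2609.14053.

[6] M. Yu and Y.-H. Ni. Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics. arXiv:2608.11932.

[7] C. Qu, J. He, and X. Duan. 3DIOC: Direct data-driven inverse optimal control for LTI systems. arXiv:2409.10884.

[8] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor. A note on persistency of excitation. *Systems & Control Letters*, 54(4):325–329, 2005.

[9] I. Markovsky and P. Rapisarda. Data-driven simulation and control. *International Journal of Control*, 81(12):1946–1959, 2008.

[10] I. Markovsky and F. Dörfler. Identifiability in the behavioral setting. *IEEE Transactions on Automatic Control*, 68:1667–1677, 2023.

[11] S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

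[12] F. Pedregosa. Hyperparameter optimization with approximate gradient. In *International Conference on Machine Learning*, pages 737–746, 2016. Revised November 2022, arXiv:1602.02355.

[13] R. Grazzi, M. Pontil, and S. Salzo. Bilevel optimization with a lower-level contraction: Optimal sample complexity without warm-start. arXiv:2202.03397.

[14] M. Kodryan, E. Lobacheva, M. Nakhodnov, and D. Vetrov. Training scale-invariant neural networks on the sphere can happen in three regimes. arXiv:2209.03695.
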